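# The Forecast Horizon of Conditional Quantile Trajectories Estimated from Longitudinal Snippets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conditional quantile trajectories extrapolate short longitudinal snippets by solving a differential equation driven by a conditional quantile of slope given level. Their existing theory concerns a fixed time horizon. We determine the minimax rate for uniform estimation jointly in the sample size $n$ and the horizon $\tau\ge1$, with upper and lower bounds that agree up to constants. We assume exactly observed levels and slopes, a bounded window of levels, a slope quantile of known Hölder smoothness $\beta>1$ that is bounded away from zero at the starting level, and regularity of the sampling distribution near this quantile. Uniformly consistent estimation is possible if and only if $\tau=o(n^\kappa)$, where $\kappa=(\beta-1)/(4\beta-1)$ for $\beta\le2$, $\kappa=1/7$ for all $2\le\beta\le3$, and $\kappa=\beta/(6\beta+3)$ for $\beta\ge3$. The lower bound persists for strictly increasing processes whose longitudinal and cross-sectional quantile trajectories coincide. It is attained by quantile regression with a bandwidth that depends on the speed of the trajectory.

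KEY WORDS: Accelerated longitudinal study, autonomous differential equation, bottleneck, minimax lower bound, monotonic process, quantile regression.

## 1. INTRODUCTION

Accelerated longitudinal studies follow each subject briefly, yet their purpose is to describe change over long periods. When the time since onset is unknown, the snippet recorded for a subject is often reduced to a level and a slope. Abramson and Müller (1994) and Vittinghoff et al. (1994) recovered a time course from such pairs by regressing slope on level and solving the resulting differential equation. Dawson and Müller (2018) replaced the regression function by a conditional quantile. This yields optimistic, median and pessimistic trajectories, which they used to study hippocampal atrophy.

Dawson and Müller proved that on a fixed interval $[0,\tau]$ the estimated trajectory inherits the uniform rate of the estimated slope quantile. For their kernel estimator the resulting bound is at best $(\log n/n)^{1/3}$. This leaves open how far into the future a sample of snippets can be extrapolated. Tracking $\tau$ with Grönwall's inequality gives an exponential factor, and hence a guarantee only for horizons of order $\log n$.

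The closest related work concerns integral curves of noisy vector fields. Koltchinskii et al. (2007) obtained a functional limit theorem on a fixed time interval, with a normalization that is root-$n$ in dimension one, and Sakhanenko (2010) gave lower bounds. Arias-Castro et al. (2016) bounded the error uniformly in time for a gradient line that converges to a nondegenerate mode. Rates for the gradient function itself appear in Paul et al. (2016), Schötz (2026) and Schötz and Siebel (2024). For snippets with observed times, Zhou and Müller (2023) used stochastic differential equations on a fixed domain. We are not aware of earlier minimax results for quantile trajectories that quantify the role of the horizon.

We find the minimax rate for every $\tau\ge1$ under conditions (D1)–(D5) of Section 4. The main requirements are Hölder smoothness $\beta>1$ and an initial slope bounded away from zero. For fixed $\tau$ the rate is $n^{-1/2}$, as the work on integral curves suggests. The main finding concerns growing $\tau$. The error increases exponentially only for a short time, then linearly, and finally as a higher power of $\tau$. Consistency ends at a polynomial horizon, which is $n^{1/7}$ throughout $2\le\beta\le3$. The obstruction is a level at which the trajectory almost stops and later accelerates again.

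Section 2 describes the model and the processes used for the lower bounds, and Section 3 constructs the estimator. The main results are in Section 4, followed by two further examples in Section 5 and a discussion in Section 6. All proofs are in the Supplement.

## 2. QUANTILE DYNAMICS OVER LONG HORIZONS

### 2.1. Basic Model

A smooth process $Y$ is sampled at an independent, unobserved time $T$. The data are $n$ independent copies of $(X,Z)=(Y(T),Y'(T))$, whose law is denoted by $P$. Let $F(\cdot|x)$ be the conditional distribution function of $Z$ given $X=x$. Fix $\alpha\in(0,1)$ and write $\xi(x)=\xi_\alpha(x)=F^{-1}(\alpha|x)$.

The longitudinal quantile trajectory $z_{\alpha,x}$ of Dawson and Müller solves
$$z'(s)=\xi(z(s)),\qquad z(0)=x. \tag{1}$$
The cross-sectional quantile trajectory $q_{\alpha,x}(s)$ is the $\alpha$-quantile of $Y(T+s)$ given $Y(T)=x$. The two differ in general.

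We consider upward motion through the window $\mathcal J=[0,1]$; decline is covered by reflection. The target is $z=z_{\alpha,0}$, stopped if it reaches 1. The risk of an estimator $\hat z$ is
$$R_\tau(\hat z,P)=E_P\sup_{0\le s\le\tau}|\hat z(s)-z(s)|.$$

### 2.2. Equilibria and Bottlenecks

The trajectory is the inverse of the travel time $t(y)=\int_0^y dx/\xi(x)$, so errors matter most where $\xi$ is small. For smoothness $\beta>1$ and horizon $\tau\ge1$, put
$$h=n^{-1/(2\beta+1)},\qquad \rho=h^\beta=(nh)^{-1/2},\qquad \tau_n=\log(1/h),$$
$$b=\min(\beta,2),\qquad w=\tau^{-1/(b-1)},\qquad \varepsilon=w^b=w/\tau .$$
The rate will be $r(n,\tau)=\min(1,A+B)$, where
$$A=\begin{cases}e^{\tau/2}n^{-1/2},&\tau\le\tau_n,\\ \rho\,\tau/\tau_n,&\tau>\tau_n,\end{cases}\qquad\quad B=\frac{\tau}{\varepsilon}\,\{n\max(w,h)\}^{-1/2}. \tag{2}$$

The two terms have informal interpretations. A trajectory that approaches a stable equilibrium depends on an ever narrower range of levels, and weakly attracting equilibria are hard to locate. This accounts for $A$.

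The term $B$ comes from a bottleneck of width $w$ and speed $\varepsilon$, which takes time $\tau$ to cross. Changing the speed there by $\delta$ changes the exit time by about $\delta\tau/\varepsilon$. Once the trajectory has accelerated, this becomes an error in level of the same order.

### 2.3. A Family of Monotone Processes

Lower bounds should use laws that snippet sampling can produce. Let $U$ be uniform on $(-\alpha M,(1-\alpha)M)$. Take $M$ so large that there is a smooth $\chi$, compactly supported in this interval, with $0\le\chi\le1$, $\chi=1$ near 0 and $|\chi'|\le1/4$. Let $\zeta$ and $Q$ be smooth functions on $\mathbb R$ with $|\zeta|\le2$, $\zeta'$ bounded and $0<Q'\le1$. Set
$$V(x,u)=Q\{u+\chi(u)\zeta(x)\}.$$

**Proposition 1.** *There are a process $Y$ with smooth monotone paths and an independent exponential time $T$ such that $X$ is standard logistic and independent of $U$, and $Z=V(X,U)$. For this process $\xi_\alpha=Q\circ\zeta$, and $q_{\alpha',x}=z_{\alpha',x}$ for all $\alpha'\in(0,1)$ and all $x$.*

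For $\zeta>0$ on $\mathcal J$ we use two versions, both with $\xi=\zeta$ on $\mathcal J$.

- *Type I.* Here $Q$ is the identity. The joint density is smooth and bounded above and below on the rectangle $\mathcal J\times(-\alpha M,(1-\alpha)M)$. Each path is monotone, but the direction varies between subjects.
- *Type II.* Here $Q>0$, and $Q(u)=u$ for $u\ge\frac12\min_{\mathcal J}\zeta$. All paths are strictly increasing, and a fraction of the subjects is nearly stable.

## 3. ESTIMATION

### 3.1. Estimation of Instantaneous Quantiles

Let $p=\lceil\beta\rceil$. Given a bandwidth $d\le1$, divide $\mathcal J$ into $\lceil1/d\rceil$ equal cells, closed on the left. On each cell $I$, fit a polynomial $\pi$ of degree less than $p$ by minimizing
$$\sum_{X_i\in I}\{Z_i-\pi(X_i)\}\,[\alpha-1\{Z_i\le\pi(X_i)\}].$$
Among the minimizers, choose the one with the smallest $L^2(I)$ norm. This is piecewise polynomial quantile regression, as in Chaudhuri (1991). Let $\tilde\xi$ be the pilot estimate with bandwidth $h$.

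### 3.2. Speed-Dependent Bandwidths and Integration

Integration averages noise but not bias, and less averaging takes place where the trajectory is slow. To a speed $v\in(0,1]$ we therefore assign the accuracy and bandwidth
$$\delta(v)=\{n\max(v^{1/b},h)\}^{-1/2},\qquad d(v)=\delta(v)^{1/\beta}\le h .$$
With $\mu=\max(1,\tau/\tau_n)$, define a terminal speed
$$\eta=\begin{cases}h/\mu,& w\ge h^{1/2},\\ \varepsilon/\log n,& w<h^{1/2}.\end{cases}$$

Let $v_k=2^{m-k}\eta$ for $k=1,\dots,m$, with $m$ chosen so that $1/2<v_1\le1$. Let $\hat\xi_k$ be the estimate with bandwidth $d(v_k)$. Put $\hat y_0=0$ and
$$\hat y_k=\inf\{y\in\mathcal J:\tilde\xi(y)\le v_k\},$$
with $\hat y_k=1$ if the set is empty. Define $\hat\xi=\hat\xi_k$ on $[\hat y_{k-1},\hat y_k)$ and $\hat\xi=\tilde\xi$ on $[\hat y_m,1]$. With the convention $1/0=\infty$, the estimated trajectory is
$$\hat z(s)=\sup\{y\in\mathcal J:\hat t(y)\le s\},\qquad \hat t(y)=\int_0^y\frac{dx}{\max\{\hat\xi(x),0\}}. \tag{3}$$
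It is continuous and has right derivative $\max\{\hat\xi(\hat z(s)),0\}$ while it is below 1.

## 4. THEORETICAL RESULTS

For $K\ge2$, let $\mathcal P=\mathcal P(\alpha,\beta,K)$ be the class of laws that satisfy the following conditions for all $x\in\mathcal J$.

*(D1)* The density of $X$ satisfies $1/K\le f_X(x)\le K$, and $F(\cdot|x)$ is continuous.

*(D2)* $|\xi'(x)|\le1$ and $|\xi^{(j)}(x)|\le K$ for $0\le j<p$. Moreover, $\xi^{(p-1)}$ is Hölder on $\mathcal J$ with exponent $\beta-p+1$ and constant $K$.

*(D3)* $|F(\xi(x)+u|x)-\alpha|\ge|u|/K$ for $|u|\le1/K$.

*(D4)* If $\xi(x)>0$, there is $g(x)\le K$ such that
$$|F(\xi(x)+u|x)-\alpha-g(x)u|\le Ku^2\quad\text{for }|u|\le\min\{\xi(x),1\}/K.$$

*(D5)* $\xi(0)\ge1/K$.

The bound $|\xi'|\le1$ fixes the unit of time. Up to this normalization, (D1)–(D4) hold for some $K$ if the joint density is sufficiently smooth and bounded away from zero on a rectangle, which is the setting of Dawson and Müller. We require no smoothness of $f_X$ or $g$. Condition (D5) says that the trajectory is moving when it starts; $\xi$ may vanish or change sign elsewhere.

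In the next two theorems, $c$, $C$ and $n_0$ are positive constants that depend only on $(\alpha,\beta,K)$.

**Theorem 1.** *Let $\beta>1$, and let $K$ be sufficiently large in terms of $\alpha$ and $\beta$. For all $n\ge n_0$ and $\tau\ge1$,*
$$\inf_{\hat z}\sup_{P\in\mathcal P}R_\tau(\hat z,P)\ge c\,r(n,\tau),$$
*where the infimum is over all estimators based on the $n$ pairs. The bound remains valid when $\mathcal P$ is restricted to laws of type I, or to laws of type II.*

By Proposition 1, the same lower bound applies to the cross-sectional quantile trajectory, even when it is known to equal the longitudinal one.

**Theorem 2.** *Let $\beta>1$. For all $n\ge n_0$ and $\tau\ge1$, the estimator (3) satisfies*
$$\sup_{P\in\mathcal P}R_\tau(\hat z,P)\le C\,r(n,\tau).$$

The proof replaces Grönwall's inequality by a dichotomy. Either the speed stays above a multiple of $\varepsilon$, or the trajectory enters a contracting region that it cannot leave before time $2\tau$. Errors made in the first case are amplified by at most a power of $\tau$, and errors made in the second are not amplified.

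**Corollary 1.** *Under the conditions of Theorem 1, the minimax risk tends to zero along a sequence of horizons $\tau=\tau(n)\ge1$ if and only if $\tau=o(n^{\kappa})$, where*
$$\kappa=\begin{cases}(\beta-1)/(4\beta-1),&1<\beta\le2,\\ 1/7,&2\le\beta\le3,\\ \beta/(6\beta+3),&\beta\ge3.\end{cases}$$

The flat part arises because smoothness plays two roles. It limits the sharpness of a bottleneck, but this effect ends at $\beta=2$, since a quadratic bottleneck is infinitely smooth. It also allows information to be borrowed from outside the bottleneck. This helps only when $h>w$, which at the critical horizon requires $\beta>3$.

| Horizon | Order of the minimax risk |
|---|---|
| $1\le\tau\le\tau_n$ | $e^{\tau/2}n^{-1/2}$ |
| $\tau_n\le\tau\le h^{-1/5}(\log n)^{-2/5}$ | $\tau\, n^{-\beta/(2\beta+1)}/\log n$ |
| $h^{-1/5}(\log n)^{-2/5}\le\tau\le\min(h^{-1},n^{1/7})$ | $\tau^{7/2}n^{-1/2}$ |
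| $h^{-1}\le\tau\le n^{\kappa}$, if $\beta>3$ | $\tau^3n^{-\beta/(2\beta+1)}$ |
| $\tau\ge n^\kappa$ | $1$ |

Table 1: The regimes of Theorems 1 and 2 for $\beta\ge2$.

## 5. TWO FURTHER EXAMPLES

### 5.1. Bottlenecks in a Fixed Population

In applications one draws trajectories for a range of quantile levels. Bottlenecks then occur in a single smooth population, provided that the probability of a negative slope has a nondegenerate interior maximum.

**Proposition 2.** *Let $\beta\ge2$. Let $P_0$ be supported on $\mathcal J\times[d_1,d_2]$, where $d_1<0<d_2$, with a positive $C^\infty$ density there. Suppose that $F(0|x)$ attains its maximum $\alpha_0$ only at an interior point $x_*$, with negative second derivative. There are $C_0,c>0$, depending on $P_0$ and $\beta$, such that the following holds for all large $n$ and $\tau$, with $\alpha=\alpha_0+C_0\tau^{-2}$. Some law $P_1$, whose conditional quantile functions are all within $\beta$-Hölder distance 1 of those of $P_0$, satisfies*
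$$\inf_{\hat z}\max_{j=0,1}R_\tau(\hat z,P_j)\ge c\min(1,B).$$

### 5.2. Starting at a Nearly Flat Level

Without (D5), the exponential factor in Grönwall's inequality is unavoidable and the horizon is at most logarithmic.

**Proposition 3.** *If (D5) is omitted from the definition of $\mathcal P$, then Theorem 1 holds with $\min(1,e^\tau\rho)$ in place of $r(n,\tau)$.*

## 6. DISCUSSION

Under (D1)–(D5), the guarantee of Dawson and Müller can be improved to root-$n$ accuracy at fixed horizons and to consistency at polynomial horizons. Theorem 1 shows where the improvement ends. For $2\le\beta\le3$, the sample size needed for a given worst-case accuracy grows as $\tau^7$. Parametric modeling offers limited relief: taking $\ell=1$ in the bottleneck construction below gives the lower bound $c\min(1,\tau^3n^{-1/2})$ for large $\tau$, even if $\xi$ is known to be quadratic on $\mathcal J$.

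These effects require subjects who are nearly stable or who move in the opposite direction. If all slopes are positive and their conditional density is uniformly bounded, then $\xi$ is bounded away from zero and the trajectory leaves $\mathcal J$ in bounded time.

The results concern exact level and slope pairs. We have not treated adaptation to $\beta$, measurement error, or the additional information in observed onset times and longer snippets.

## SUPPLEMENT: PROOFS

Except in the proof of Proposition 2, generic constants $c,C>0$ and the constants implied by $\lesssim$ and $\asymp$ depend only on $(\alpha,\beta,K)$. The sample size is large in terms of these parameters. We will twice use the fact that
$$w<h^{1/2}\quad\Longrightarrow\quad \frac{B}{\tau\rho}=\frac1\varepsilon\Big\{\frac h{\max(w,h)}\Big\}^{1/2}\ge h^{-1/4}. \tag{4}$$

### Proof of Proposition 1

Let $f$ be the logistic density, so that $|f'|\le f$. Choose $\theta>\sup|V|+\sup|\partial_xV|$, and let $T$ be exponential with rate $\theta$. Given $U=u$, draw $Y(0)$ from
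$$f_u=f+\theta^{-1}\partial_x\{V(\cdot,u)f\},$$
which is positive and integrates to one. Set $Y(t)=\Phi^u_t(Y(0))$, where $\Phi^u$ is the flow of $V(\cdot,u)$. The paths are smooth, and they are monotone because they solve a scalar autonomous equation.

For a smooth, compactly supported $H$, put $\Gamma(x)=\int_0^\infty\theta e^{-\theta t}H(\Phi_t^u(x))\,dt$. By the choice of $\theta$, this function is bounded and has a bounded continuous derivative. Since $V\partial_x(H\circ\Phi_t^u)=\partial_t(H\circ\Phi_t^u)$, we have $V\Gamma'=\theta(\Gamma-H)$. Integration by parts gives
$$E\{H(Y(T))\mid U=u\}=\int\Gamma f_u=\int\Gamma f-\theta^{-1}\int V\Gamma'f=\int Hf .$$
Thus $X$ is logistic and independent of $U$, and $Z=V(X,U)$.

Both $V(x,u)$ and $\Phi^u_s(x)$ are continuous and increasing in $u$. If $u'$ is the $\alpha'$-quantile of $U$, it follows that $\xi_{\alpha'}=V(\cdot,u')$ and $q_{\alpha',x}(s)=\Phi_s^{u'}(x)=z_{\alpha',x}(s)$. For $\alpha'=\alpha$ we have $u'=0$. ∎

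### Proof of Theorem 1

*Reduction to two gradient functions.* Fix a smooth even function $\phi$ that is nonincreasing on $[0,\infty)$, equal to 1 on $[-2,2]$ and zero outside $[-3,3]$. We use pairs
$$\xi_1(x)=\xi_0(x)+\delta\,\phi\{(x-x_*)/\ell\},\qquad h\le\ell\le1,\quad 0<\delta\le c(n\ell)^{-1/2}, \tag{5}$$
where $c$ is small. The function $\xi_0$ is positive on $\mathcal J$ and is extended smoothly to $\mathbb R$ with $|\xi_0|\le3/2$ and bounded derivative. The perturbation has Hölder norm $O(\delta\ell^{-\beta})=O(c)$, because $n\ell^{2\beta+1}\ge1$.

Let $P_j$ be the law from Proposition 1 with $\zeta=\xi_j$, using the same $Q$ for both. For $|a|\le2$, the densities of $U+a\chi(U)$ have a common support containing $[-4,4]$. On this support they are bounded above and below, and Lipschitz in both $a$ and their argument. Hence type I laws satisfy (D1), (D3) and (D4) for large $K$, and
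$$n\,\mathrm{KL}(P_0,P_1)\lesssim n\int(\xi_1-\xi_0)^2\lesssim n\delta^2\ell\lesssim1 .$$
For type II, $Q$ is a strictly increasing contraction that fixes $[\xi_j(x)/2,\infty)$ pointwise for each $x\in\mathcal J$. It therefore preserves these three conditions and the divergence.

When the divergence between two sample laws is at most $C$, every test has maximal error probability at least $e^{-C}/4$ (Tsybakov 2009, Theorem 2.2). The minimax risk is thus at least a constant times $\sup_{s\le\tau}|z_1(s)-z_0(s)|$.

To bound this separation, suppose that $t_0(y)\le\tau$ and $\xi_1\ge v$ on $[y,y+a]\subset\mathcal J$. Comparing the trajectories at time $t_0(y)$ gives
$$\sup_{s\le\tau}|z_1(s)-z_0(s)|\ge\min\Big\{a,\;v\int_0^y\frac{\xi_1-\xi_0}{\xi_0\xi_1}\Big\}. \tag{6}$$

*The term $A$.* If $w<h^{1/2}$, then $\tau>\tau_n$ and $A\le B$ by (4). So assume $w\ge h^{1/2}$, that is, $\tau\le h^{-(b-1)/2}$. Take
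$$x_*=1,\qquad \ell=\max(e^{-\tau},h),\qquad \lambda=\tau^{-1}\log(1/\ell),\qquad \delta=c(n\ell)^{-1/2},$$
$$\xi_0(x)=\delta+\lambda(1-x)+\tfrac12(1-\lambda)(1-x)^2 .$$
Then $\ell\le1/e$, $1/\tau\le\lambda\le1$ and $\delta/\lambda=cA$. On $\mathcal J$ we have $-1\le\xi_0'\le0$, while the perturbation is nondecreasing with slope at most 1. Also $\xi_0(0)\ge1/2$. Thus (D2) and (D5) hold for both functions.

We claim that $\delta\le\lambda\ell$ and $(1-\lambda)\ell\le\lambda$. If $\tau\le\tau_n$, this follows from $\lambda=1$ and $\delta\le\rho\le\ell$. Otherwise it follows from $\ell=h$ and $\lambda\ge h^{(b-1)/2}\ge\max(h,h^{\beta-1})$.

Consequently $\xi_0\asymp\xi_1\asymp\lambda\ell$ for $\ell/2\le1-x\le2\ell$. Since $1-z_0(s)\le e^{-\lambda s}$, we also have $t_0(1-\ell)\le\tau$. With $y=1-\ell$ and $a=\ell/2$, (6) gives a separation of order at least
$$\min\Big\{\ell,\ \lambda\ell\,\frac{\delta\ell}{(\lambda\ell)^2}\Big\}=\frac\delta\lambda=cA .$$

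*The term $B$.* Take
$$x_*=\tfrac12,\qquad \ell=\max(w,h),\qquad\delta=c\min\{(n\ell)^{-1/2},\varepsilon\},$$
$$\xi_0(x)=\tfrac14\{w^2+(x-\tfrac12)^2\}^{b/2}.$$
Here $|\xi_0'|\le1/2$ on $\mathcal J$ and $\xi_0(0)\ge1/16$. For $b=2$ the function is a quadratic. For $b<2$, integrating $|\xi_0''(x)|\lesssim|x-1/2|^{b-2}$ gives the Hölder bound uniformly in $w$. So (D2) and (D5) hold.

The travel time satisfies $t_0(1)\le C_1w^{1-b}=C_1\tau$ for some $C_1\ge1$. On $|x-1/2|\le w/4$ we have $\xi_1\lesssim\varepsilon$ and $\xi_1-\xi_0=\delta$. On $[3/4,1]$ we have $\xi_1\ge1/64$. By (6) with $y=3/4$, the separation at horizon $C_1\tau$ is of order at least
$$\min(1,\delta w/\varepsilon^2)=\min(1,\delta\tau/\varepsilon)\gtrsim\min(1,B).$$
Replacing $\tau$ by $\tau/C_1$ changes $B$ by a bounded factor, which proves the bound for $\tau\ge C_1$. For $\tau<C_1$ we have $B\lesssim n^{-1/2}\le A$, and the first construction applies. ∎

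### Proof of Theorem 2

Since $|\xi'|\le1$,
$$\xi(z(s))\ge e^{-s}/K. \tag{7}$$
Define $\sigma(v)=\tau/\{1+\log_+(\varepsilon/v)\}$. The function $\sigma$ is nondecreasing, $\sigma(v)/v$ is decreasing, and
$$\sigma(u)\le\sigma(v)\{1+\log(u/v)\}\quad\text{for }u\ge v. \tag{8}$$
The first lemma is the dichotomy described in Section 4.

**Lemma 1.** *There is $c_0\in(0,1)$ such that the following hold for $0\le y\le z(2\tau)$.*

*(a) If $\xi(y)\le c_0\varepsilon$, then $\xi'(y)\le-c/\sigma(\xi(y))$, and $\xi$ is decreasing on $[y,z(2\tau)]$.*

*(b) If $\xi\ge v>0$ on $[0,y]$, then $\int_0^y\xi^{-2}\lesssim\sigma(v)/v$.*

*Proof.* (a) Write $v=\xi(y)>0$ and $\lambda=\max\{-\xi'(y),v^{(b-1)/b}\}\le1$. If $c_0\le1/(2K)$, then $y\ge1/(2K)$ by (D2) and (D5). For $0\le u\le\lambda^{1/(b-1)}/(2K)$, (D2) gives
$$\xi(y-u)\le v+\lambda u+Ku^b\le v+(1+K)\lambda u .$$
Integrating the reciprocal,
$$2\tau\ge t(y)\gtrsim\lambda^{-1}\log\{1+\lambda^{b/(b-1)}/v\}.$$
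As $\lambda^{b/(b-1)}\ge v$, we first obtain $\lambda\gtrsim1/\tau$, so that $\lambda^{b/(b-1)}\gtrsim\varepsilon$. Substituting this back gives $\lambda\gtrsim1/\sigma(v)$. These constants do not depend on $c_0$.

Since $v^{(b-1)/b}\le c_0^{(b-1)/b}/\tau$, a small $c_0$ forces $\lambda=-\xi'(y)$. Thus $\xi'<0$ wherever $\xi\le c_0\varepsilon$ in $[0,z(2\tau)]$, which also proves the monotonicity.

(b) Because $t(y)\le2\tau$, the set where $\xi>c_0\varepsilon$ contributes at most $2\tau/\max(v,c_0\varepsilon)\lesssim\sigma(v)/v$. By (a), a change of variables and (8), the remainder is at most $C\int_v^\infty\sigma(u)u^{-2}du\lesssim\sigma(v)/v$. ∎

The second lemma shows that the bias of a cell estimate can be much smaller than its standard deviation. Its exchangeability argument is adapted from the analysis of quantile regression in conformal prediction (Gibbs et al. 2023).

**Lemma 2.** *Let $I\subset\mathcal J$ be an interval of length $d$, with supremum norm $\|\cdot\|$. Let $\hat\pi_N$ be the fit from $N\le n$ independent observations with the law of $(X,Z)$ given $X\in I$, and put $D=\hat\pi_N-\xi$.*

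*(a) For $u\ge0$, with probability at least $1-e^{-u^2}$,*
$$\min(\|D\|,1)\lesssim d^\beta+(1+u)N^{-1/2}.$$

*(b) Suppose that $\xi\ge v$ on $I$, where $1\ge v\ge n^{c}(d^\beta+N^{-1/2})$ for a fixed $c>0$. Then $D^\circ=D\,1\{\|D\|\le v/K\}$ satisfies $\|ED^\circ\|\lesssim d^\beta+N^{-1}$.*

*Proof.* All polynomials below have degree less than $p$. By (D1), almost surely none of them passes through more than $p$ data points. The subgradient condition therefore gives, for every polynomial $\psi$,
$$\Big|\sum_{i=1}^N\psi(X_i)[1\{Z_i\le\hat\pi_N(X_i)\}-\alpha]\Big|\le p\|\psi\|. \tag{9}$$
Let $\Psi(\pi,\psi)=E[\psi(X)\{F(\pi(X)|X)-\alpha\}\mid X\in I]$. Let $\pi^*$ be a Taylor polynomial with $\|\pi^*-\xi\|\le Kd^\beta$.

(a) The functions $\psi(x)[1\{z\le\pi(x)\}-\alpha]$ with $\|\psi\|\le1$ form a bounded VC-type class whose characteristics depend only on $p$. For such a class, the expected maximal deviation of sample means from expectations is $O(N^{-1/2})$ (van der Vaart and Wellner 1996, Theorem 2.14.1). The bounded differences inequality and (9) then show that, with probability at least $1-e^{-u^2}$,
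$$W:=\sup_{\|\psi\|\le1}|\Psi(\hat\pi_N,\psi)|\lesssim(1+u)N^{-1/2}.$$

If $D$ has $p$ distinct zeros in $I$, then each of $D,\dots,D^{(p-1)}$ has a zero by Rolle's theorem, and (D2) gives $\|D\|\le Kd^\beta$. Otherwise $D$ has fewer than $p$ sign changes, so there is a polynomial $\psi$ with $\|\psi\|=1$ and $\psi D\ge0$ on $I$.

By the Remez inequality, the absolute value of a polynomial is at least $c$ times its norm outside a subset of $I$ of measure $d/4$. Apply this to $\psi$ and to $\hat\pi_N-\pi^*$. Either $\|D\|\lesssim d^\beta$, or $|\psi|\ge c$ and $|D|\ge c\|D\|$ on a set of measure $d/2$. In the latter case, since the integrand of $\Psi(\hat\pi_N,\psi)$ is nonnegative, (D1) and (D3) give $W\gtrsim\min(\|D\|,1)$.

(b) Add an independent observation. If its residual under $\hat\pi_{N+1}$ is nonzero, then its residual under $\hat\pi_N$ has the same strict sign. Otherwise some convex combination of the two fits would interpolate the new point. By convexity, its loss on the first $N$ points would not exceed that of $\hat\pi_{N+1}$, so its total loss would be strictly smaller, a contradiction.

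By exchangeability, the new residual under $\hat\pi_{N+1}$ vanishes with probability at most $p/(N+1)$. Exchangeability and (9) for $N+1$ points thus give, for every nonrandom $\psi$ with $\|\psi\|\le1$,
$$|E\Psi(\hat\pi_N,\psi)|\le2p/(N+1).$$
By (a), $P(\|D\|>v/K)\lesssim1/N$ and $E\|D^\circ\|^2\lesssim d^{2\beta}+1/N$. Hence (D4) yields
$$\big|E\{\psi(X)g(X)(ED^\circ)(X)\mid X\in I\}\big|\lesssim d^{2\beta}+1/N .$$
Now $ED^\circ=\bar\pi+O(d^\beta)$, where $\bar\pi=E[(\hat\pi_N-\pi^*)1\{\|D\|\le v/K\}]$ is a polynomial. Also $1/K\le g\le K$ by (D3) and (D4). If $\bar\pi\ne0$, take $\psi=\bar\pi/\|\bar\pi\|$. Equivalence of norms on polynomials and (D1) give $\|\bar\pi\|\lesssim d^\beta+1/N$. ∎

We now prove the theorem. The loss is at most 1, so assume $B\le1$. Put $\tau'=\tau(1+1/\log n)\le2\tau$ and $y^*=z(\tau')$.

*Step 1: Scales and a good event.* From (2),
$$B=\min\{\tau^{(4b-1)/(2b-2)}n^{-1/2},\ \tau^{(2b-1)/(b-1)}\rho\}. \tag{10}$$
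The two terms equal 1 at $\tau=n^{\kappa_1}$ and $\tau=n^{\kappa_2}$, respectively, where
$$\kappa_1=\frac{b-1}{4b-1},\qquad \kappa_2=\frac{\beta(b-1)}{(2b-1)(2\beta+1)},\qquad\max(\kappa_1,\kappa_2)=\kappa. \tag{11}$$
So $\tau\le n^\kappa$. It follows that $\varepsilon\ge n^{-\beta/(4\beta-1)}$ if $\beta\le2$, and $\varepsilon\ge n^{-1/3}$ if $\beta>2$. In both cases $\varepsilon\ge n^c\rho$.

If $w\ge h^{1/2}$, then $\eta\ge h/\tau\ge h^{(b+1)/2}$ and $\eta/\varepsilon\le h\tau_n/w\le h^{1/2}\tau_n$. Together with the definition of $\eta$ in the other case, this shows
$$n^c\rho\le\eta\le\varepsilon/\log n,\qquad\text{and}\qquad\sigma(\eta)\lesssim\mu\ \text{ if }w\ge h^{1/2}. \tag{12}$$

For $\eta\le v\le1$ we have $h^{\beta-1}\max(v^{1/b},h)\le v$. Indeed, the left side equals $\rho$ if $v^{1/b}\le h$, and is at most $h^{b-1}v^{1/b}\le v$ otherwise. Since $\delta(v)\le\rho$ and $d(v)\le h$,
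$$d(v)^{2\beta}\le\frac1{nd(v)}=\delta(v)^{2-1/\beta}\max(v^{1/b},h)\le v\,\delta(v)\le n^{-c}v^2. \tag{13}$$

Let $\Omega$ be the event that every cell in each of the $m+1$ partitions contains at least half its expected number of observations, and that, for a sufficiently small $c>0$,
$$\sup_{\mathcal J}|\tilde\xi-\xi|\le n^{-c}\eta,\qquad\sup_{\mathcal J}|\hat\xi_k-\xi|\le n^{-c}v_k\quad(1\le k\le m).$$
There are at most $n$ cells, each with expected count $\gtrsim n^{1/2}$. Chernoff's bound, Lemma 2(a), (12) and (13) give $P(\Omega^c)\lesssim1/n\le A$.

*Step 2: Errors in travel time.* Let $y_k$ be the smaller of $y^*$ and the first level at which $\xi\le v_k/2$, if there is one. On $\Omega$ define
$$S_k=\sup_{y\le y_k}\Big|\int_0^y\Big(\frac1{\hat\xi_k}-\frac1\xi\Big)\Big|.$$
Write $v=v_k$, $d=d(v)$ and $G=\sigma(v)/v$. For the cells $I_j$ of the $k$th partition, put $\gamma_j=\int_{I_j\cap[0,y_k]}\xi^{-2}$. Lemma 1(b) gives $\sum_j\gamma_j\lesssim G$, and hence $\gamma_j\lesssim\min(G,d/v^2)$.

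Condition on the cell memberships in this partition, with counts as required in $\Omega$. The cell fits are then independent. On each cell let $D^\circ$ be the estimation error, replaced by zero if its norm exceeds $v/(2K)$. By Lemma 2(a) and (13), its squared norm has expectation $O(1/(nd))$. On $\Omega$,
$$\frac1{\hat\xi_k}-\frac1\xi=-\frac{D^\circ}{\xi^2}+O\Big(\frac{(D^\circ)^2}{v\xi^2}\Big)\quad\text{on }[0,y_k).$$

By (13), the quadratic term contributes $O(G\delta(v))$ in expectation. By Lemma 2(b), the means of the linear terms over cells contained in $[0,y_k]$ also contribute $O(G\delta(v))$. The maximal centered partial sum over these cells has expectation $O(\{\sum_j\gamma_j^2/(nd)\}^{1/2})$, by Doob's inequality. The incomplete cell at the upper limit of integration contributes at most $\max_j\gamma_j\sup_{I_j}|D^\circ|$, whose expectation obeys the same bound. Therefore
$$E(S_k1_\Omega)\lesssim G\,\big[\delta(v)+\{n\max(v\sigma(v),d)\}^{-1/2}\big]. \tag{14}$$

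Call stage $k$ *fast* if $4v_k>c_0\varepsilon$, and *slow* otherwise. Stage 1 is always fast. In a fast stage $v\sigma(v)\gtrsim v^{1/b}$, and $d=h$ whenever $v^{1/b}\le h$. The bracket in (14) is then $O(\delta(v))=O(\delta(\varepsilon))$. In a slow stage $v\sigma(v)\le v\tau\le v^{1/b}$, so the bracket is $O(\{nv\sigma(v)\}^{-1/2})$. Since $B=\tau\delta(\varepsilon)/\varepsilon$,
$$E(S_k1_\Omega)\lesssim\frac{\varepsilon}{v_k}B\quad\text{(fast)},\qquad\quad v_kE(S_k1_\Omega)\lesssim\Big\{\frac{\sigma(v_k)}{nv_k}\Big\}^{1/2}\quad\text{(slow)}.$$

Put $\omega_k=1$ for fast stages and $\omega_k=v_k$ for slow stages, and let $\mathcal K=\{k:4Kv_k\ge e^{-\tau'}\}$. The bounds for the fast stages sum to $O(B)$. By (8), those for the slow stages with $v_k\ge v$ sum to $O(\{\sigma(v)/(nv)\}^{1/2})$. There are three cases.

- If $\tau\le\tau_n$, then $\tau'\le\tau+1$, and for the stages in $\mathcal K$ we may take $v=ce^{-\tau}$. As $\sigma(e^{-\tau})\lesssim1$, the sum is $O(A)$.
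- If $\tau>\tau_n$ and $w\ge h^{1/2}$, take $v=\eta$. By (12), the sum is $O(\mu\rho)=O(A)$.
- If $w<h^{1/2}$, take $v=\eta$. Then $\sigma(\eta)/(n\eta)\le\tau\log n/(n\varepsilon)\le B^2w^{2b-1}\log n\lesssim B^2$.

Hence
$$\sum_{k\in\mathcal K}\omega_kE(S_k1_\Omega)\lesssim A+B. \tag{15}$$

*Step 3: From times to levels.* Work on $\Omega$. For $y<\hat y_k$ we have $\xi(y)>v_k/2$, so $\min(\hat y_k,y^*)\le y_k$. Moreover $\hat\xi/\xi=1+O(n^{-c})$ on $[0,\hat y_m)$, and therefore $t\le(1+1/\log n)\hat t$ on $[0,\hat y_m]$.

Let $\hat s=\hat t(\hat y_m)$. For $s\le\tau$ put $y=\hat z(\min(s,\hat s))$. Then $t(y)\le\tau'$, so $y\le y^*$. Define
$$\bar z(s)=z\{s+t(y)-\hat t(y)\}.$$
This curve equals $\hat z$ until time $\hat s$ and follows the true dynamics afterwards.

Set $a_k=\min(\hat y_k,y)$ and $s_k=s+t(a_k)-\hat t(a_k)$. Then
$$s_0=s,\qquad z(s_m)=\bar z(s),\qquad t(a_k)\le s_k\le\tau',\qquad|s_k-s_{k-1}|\le2S_k .$$
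The difference $s_k-s_{k-1}$ vanishes unless $\hat y_{k-1}<y$. In that case, for $k\ge2$, right continuity of $\tilde\xi$ gives $\xi(\hat y_{k-1})\le4v_k$. So $k\in\mathcal K$ by (7); also $1\in\mathcal K$.

Both $s_{k-1}$ and $s_k$ then lie in $[t(\hat y_{k-1}),\tau']$. The speed of $z$ between these times is at most $4v_k$ in a slow stage, by Lemma 1(a), and at most $K$ in a fast stage. Summing the increments $z(s_k)-z(s_{k-1})$ gives
$$\sup_{s\le\tau}|\bar z(s)-z(s)|\lesssim\sum_{k\in\mathcal K}\omega_kS_k. \tag{16}$$

*Step 4: The terminal stage.* On $\Omega$ we have $\bar z=\hat z$ on $[0,\tau]$ unless $\hat s<\tau$ and $\hat y_m<1$. In that event $\hat y_m\le y^*$ and $\xi(\hat y_m)\le2\eta$. Let $a$ be the first level at which $\xi=2\eta$. It is nonrandom, and $a\le\hat y_m$.

By Lemma 1(a), (8) and (12), $\xi'(a)\le-2\lambda$ with $\lambda=c/\sigma(\eta)\gtrsim1/\tau$. Let $I=[a,a+4\eta/\lambda]\cap\mathcal J$. The oscillation of $\xi'$ on $I$ is at most
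$$K(4\eta/\lambda)^{b-1}\lesssim(w/\log n)^{b-1}=\tau^{-1}(\log n)^{1-b}.$$
So $\xi'\le-\lambda$ on $I$. Since $\xi>0$ along the true trajectory, $\bar z$ remains in $[a,a+2\eta/\lambda]$ after time $\hat s$.

Put $\Delta=\sup_I|\tilde\xi-\xi|\le\eta$ and $e=\hat z-\bar z$, so that $e(\hat s)=0$. While $\hat z\in I$, the following hold.

- If $e>\Delta/\lambda$, then $\max\{\tilde\xi(\hat z),0\}\le\xi(\bar z)$, so the right derivative of $e$ is nonpositive.
- If $e<-\Delta/\lambda$, then $\tilde\xi(\hat z)\ge\xi(\bar z)$, so the right derivative of $e$ is nonnegative.

Hence $\hat z$ stays in $I$ and $|e|\le\Delta/\lambda\lesssim\sigma(\eta)\Delta$ on $[\hat s,\tau]$.

If $w\ge h^{1/2}$, then $I$ has length $O(h)$ by (12) and meets a bounded number of pilot cells. Lemma 2(a) gives $\sigma(\eta)E(\Delta1_\Omega)\lesssim\mu\rho$. This equals $A$ for $\tau\ge\tau_n$. For $\tau<\tau_n$, (7) shows that the terminal stage can occur only if $e^{-\tau}\lesssim\eta=h$, and then $\mu\rho=\rho\lesssim A$.

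If $w<h^{1/2}$, then Lemma 2(a), a union bound and (4) give $\sigma(\eta)E(\Delta1_\Omega)\lesssim\tau\rho(\log n)^{1/2}\lesssim B$.

Combining these bounds with (15), (16) and $P(\Omega^c)\lesssim A$ completes the proof. ∎

### Proof of Corollary 1

By (10) and (11), $B\to0$ if and only if $\tau=o(n^\kappa)$. In that case also $A\le\tau\rho\to0$, since $\kappa<1/6$ and $\rho\le n^{-1/3}$. Apply Theorems 1 and 2. ∎

### Proof of Proposition 2

Here constants depend on $P_0$ and $\beta$. The conditional density is bounded above and below. Therefore, uniformly in $x\in\mathcal J$ and $\alpha\in(\alpha_0,1)$,
$$\xi_\alpha(x)\asymp\alpha-F(0|x)\asymp(\alpha-\alpha_0)+(x-x_*)^2 .$$
For $C_0$ large, the travel time across $\mathcal J$ is at most $\tau$.

Let $\ell=\max(1/\tau,h)$ and $\delta=c\min\{(n\ell)^{-1/2},\tau^{-2}\}$. Choose a smooth $\chi$ that equals 1 near zero and is compactly supported in $(d_1,d_2)$. Let $P_1$ be the law of
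$$\big(X,\ Z+\delta\,\phi\{(X-x_*)/\ell\}\chi(Z)\big),\qquad (X,Z)\sim P_0 .$$
For small $c$ the transformation is increasing in $Z$. Each quantile function $\xi_{\alpha'}$ thus changes by $\delta\phi\{(x-x_*)/\ell\}\chi(\xi_{\alpha'}(x))$. The derivatives of $\xi_{\alpha'}$ are bounded uniformly in $\alpha'$, so this change has Hölder norm $O(\delta\ell^{-\beta})$, which is at most 1 for small $c$. As in the proof of Theorem 1, $n\,\mathrm{KL}(P_0,P_1)\lesssim n\delta^2\ell\lesssim1$.

For large $n$ and $\tau$ we have $\chi(\xi_\alpha)=1$ on the support of the perturbation, so the two $\alpha$-quantile functions are related by (5). Apply (6) with $y=(1+x_*)/2$, restricting the integral to $|x-x_*|\le1/\tau$. The separation is of order at least $\min(1,\delta\tau^3)\gtrsim\min(1,B)$. ∎

### Proof of Proposition 3

Use (5) with $x_*=0$, $\ell=h$, $\delta=c\rho$ and $\xi_0(x)=x+\delta$. The perturbation is nonincreasing on $\mathcal J$ and has small slope, so (D2) holds. Take $y=\min\{\delta(e^\tau-1),1/2\}\ge\delta$. Then $t_0(y)=\log(1+y/\delta)\le\tau$, and the integral in (6) is at least
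$$\int_0^\delta\frac{\delta\,dx}{(x+\delta)(x+2\delta)}\ge\frac16 .$$
With $a=1/2$ and $v=y$, the separation is at least $y/6\gtrsim\min(1,e^\tau\rho)$. ∎
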